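# The Wall-Clock Price of Unbiased Client Sampling in Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed Federated Averaging (DeFedAvg) lets each of $N$ clients prepare an update in a send buffer, and lets the server sample $n$ buffers per round. Random sampling removes the bias toward fast clients, but the server must wait whenever it draws an empty buffer. We ask how much wall-clock speedup any conditionally unbiased sampling rule can obtain from buffers with $b$ slots. We answer this up to an absolute constant, for all $N$, $n$, $b$ and all client speeds. With equal speeds, the optimal speedup has order
$$N\,(n/N)^{1/(2^{b+1}-1)}.$$
For one slot this is $n^{1/3}N^{2/3}$, whereas the uniform sampling of DeFedAvg achieves order $\max\{n,\sqrt N\}$. Speedup linear in $N$ takes $\log_2\log(N/n)+O(1)$ slots, and $\Theta(\log(N/n))$ slots if the sampling probabilities are fixed. The optimal rule squares a normalized selection probability for each slot awaiting refill. We also determine the round time of DeFedAvg for arbitrary speeds and prove a wall-clock convergence guarantee for nonconvex problems.

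## 1 Introduction

In federated learning, a server trains a model with clients that differ in both data and speed. A server that waits for every selected client is slowed by stragglers. A server that averages the first updates to arrive overweights the data of fast clients.

Wang, Li, Jin and Zhang [1] proposed DeFedAvg-nIID to avoid both problems. Clients train in advance and leave their results in *send buffers*, from which the server draws uniformly. Their analysis uses two properties: given the past, all clients have the same expected weight, and no update is used in two rounds. They obtain linear speedup in the number $n$ of participants, measured in rounds.

These two properties also cost time. The server must give positive probability to a buffer that it has just emptied. If it draws that buffer, it has to wait. It can make such draws rare, but then it must give them large weights, which increases the variance. This suggests the following question:

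*How much wall-clock speedup can an unbiased server obtain from send buffers, and how deep must the buffers be for the speedup to be linear in the total number of clients?*

### 1.1 Our Contributions

We measure a sampling rule by its variance per round times its time per round.

- *Round time of DeFedAvg.* Up to constants, a round lasts as long as the root mean square of the $\lceil (N/n)^2\rceil$ largest computation times, padded with zeros if necessary (Theorem 1). Continuous training with overwriting does not remove the resulting square-root barrier (Proposition 1).
- *The optimum over all unbiased rules.* We give a formula for the optimum that is accurate to an absolute constant (Theorem 2). The lower bound allows arbitrary dependence on the past and arbitrary correlation within a round.
- *Convergence.* The same formula bounds the leading coefficient in the training time of our method, without assumptions of bounded delays, bounded gradients or similar data (Theorem 3).

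**Table 1.** Order of the wall-clock speedup over one client, for equal speeds. Constants in the last row do not depend on $b$.

| Sampling rule | One slot | $b$ slots |
|---|---|---|
| Uniform, as in [1] | $\max\{n,N^{1/2}\}$ | $\max\{n,N^{b/(b+1)}\}$ |
| Best with fixed probabilities | $n^{1/2}N^{1/2}$ | $N(n/N)^{1/(b+1)}$ |
| Best unbiased | $n^{1/3}N^{2/3}$ | $N(n/N)^{1/(2^{b+1}-1)}$ |

### 1.2 Related Works

#### 1.2.1 Wall-Clock Complexity

Tyurin and Richtárik [2] showed that, with heterogeneous data, the optimal leading coefficient is $\bar c/N$, where $\bar c$ is the mean computation time. Ringleader ASGD [3] and Rescaled ASGD [4] attain this coefficient asynchronously. These methods accept updates on arrival, so they do not address the cost of drawing a fresh unbiased sample in each round.

#### 1.2.2 Client Sampling and Queues

Luo et al. [5] optimize sampling probabilities for the training time of synchronous methods. Koloskova et al. [6] dispatch asynchronous tasks to uniformly sampled clients. Their leading term depends on the largest computation time and on data dissimilarity [4, Table 1]. The works [7]–[9] optimize routing probabilities through closed queueing networks, which limit the total number of tasks. We limit the number per client and optimize over all history-dependent unbiased rules. To our knowledge, no lower bound reflecting buffer depth was known for this class.

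#### 1.2.3 Collisions and Load Balancing

Uniform sampling with equal speeds and $n=b=1$ is Hellerman's model of interleaved memory, whose square-root law was derived by Knuth and Rao [10]. The exponent $b/(b+1)$ is that of the generalized birthday problem [11]. Our doubly exponential recursion and its layered induction are inspired by the power of two choices [12]. Here a variance budget replaces the limit on probes. Other samplers that discourage repetition appear in [13]. We also borrow grouping by speed [14] and SAGA-type control variates [15].

## 2 Unbiased Sampling from Send Buffers

The objective is $F=\frac1N\sum_{i=1}^NF_i$. Client $i$ needs time $c_i$ for one *job*, such as $K$ local steps. We order the clients so that $c_1\ge\dots\ge c_N>0$, and fix integers $1\le n\le N$ and $b\ge1$.

### 2.1 System Model

#### 2.1.1 Clients' Procedures

Each client has a first-in-first-out send buffer with $b$ slots, full at time zero. Whenever a slot is free, the client runs jobs, one at a time. Each job starts from the latest global model. The case $b=1$ models the energy-limited implementation in [1, Section 2.3].

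#### 2.1.2 Server's Procedures

Round $t$ starts at time $S_t$, with $S_0=0$ and history $\mathcal F_t$. The server draws a possibly empty set $I_t$ of at most $n$ clients. The round ends as soon as all selected buffers are nonempty. The server then removes the oldest update from each, aggregates with weights $a_i^t$, and broadcasts the new model. Communication takes no time. At any instant, job completions are processed before uploads.

A sampler is *unbiased* if $a_i^t=0$ for $i\notin I_t$ and
$$\mathbb E[a_i^t\mid\mathcal F_t]=1/N\qquad\text{for all }i,t.$$
Write $p_i^t=\mathbb P(i\in I_t\mid\mathcal F_t)$. The sampler is *static* if each $p_i^t$ equals a constant $p_i$. Define
$$R_T=\frac{\mathbb E S_T}{T},\qquad V_T=\frac1T\sum_{t<T}\sum_i\mathbb E(a_i^t)^2,$$
and let $R$ and $V$ be their upper limits. The *cost* of the sampler is
$$Q=VR,$$
with $Q=\infty$ if $V=\infty$.

To interpret $Q$, give each update independent noise of variance $\sigma^2$, independent also of the selections and weights. The noise in the average of $T$ weighted sums has variance $\sigma^2V_TR_T/\mathbb ES_T$. Thus $Q$ governs the time needed to average the noise down to a given level. A single client with job time $c$ has cost $c$, so for equal speeds we call $c/Q$ the *speedup*.

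### 2.2 Squared-Probability Sampling

Let $\mathcal C_j=\{i:2^j\le c_i<2^{j+1}\}$ and $N_j=|\mathcal C_j|$. We consider only nonempty classes.

> **Algorithm 1: Squared-Probability Sampling**
>
> *Setup.* Let $r=2^{b+1}-1$ and $\alpha=r/(r+1)$. Split each $\mathcal C_j$ into $\lceil N_j/n\rceil$ cohorts of at most $n$ clients. For a cohort $G\subseteq\mathcal C_j$, set
> $$\hat c_G=2^{j+1},\qquad s_G=|G|\hat c_G,\qquad y_G=\Big(s_G^\alpha\Big/\sum_{G'}s_{G'}^\alpha\Big)^{1/r}.$$
> Choose a power of two $h$ so that every $M_G=\hat c_G/h$ is at least the number of cohorts. Set $z_G=0$. Let $m_i$ be the output of one extra job of client $i$ at $w^0$.
>
> *In round $t$:*
> 1. Set $\ell_G=\lceil z_G/M_G\rceil$ and $p_G=y_G^{2^{\ell_G}}/(2M_G)$.
> 2. Choose $I_t=G$ with probability $p_G$, and $I_t=\emptyset$ with the remaining probability. Give each selected client weight $a_i^t=1/(Np_G)$.
> 3. Collect the updates $\Delta_i^t$, and set $w^{t+1}=w^t-\gamma g^t$, where
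> $$g^t=\frac1N\sum_i m_i+\sum_{i\in I_t}a_i^t(\Delta_i^t-m_i).$$
> 4. Set $m_i\leftarrow\Delta_i^t$ for $i\in I_t$. For every cohort, set
> $$z_G\leftarrow\min\{(z_G-1)_++M_G\mathbf 1[I_t=G],\ bM_G\}.$$

The *static version* uses $r=b+1$ and $p_G=y_G/(2M_G)$. Both versions are unbiased.

### 2.3 Practical Issues

The level $\ell_G$ estimates the number of slots awaiting refill. It is computed from past selections, so the server never queries a buffer's state. The setup needs the job times only up to constant factors. The server needs only the sum of the $m_i$ within each cohort. Filling the buffers and initializing the $m_i$ takes time at most $(b+1)c_1$.

## 3 Theoretical Analyses

All proofs are in the appendix.

### 3.1 Round Time of DeFedAvg-nIID

DeFedAvg-nIID makes $n$ independent uniform draws and gives each draw weight $1/n$. Hence $1/n\le V\le2/n$, and it remains to find $R$.

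**Theorem 1.** *Let $\kappa=\lceil(N/n)^{b+1}\rceil$ and*
$$\Gamma_b=\frac nN\Big(\sum_{i\le\min\{N,\kappa\}}c_i^{\,b+1}\Big)^{1/(b+1)}.$$
*Under uniform sampling with replacement,*
$$\frac{\Gamma_b}{96(b+1)}\le R\le3\Gamma_b .$$

For equal speeds and $b=1$, the speedup has order $\max\{n,\sqrt N\}$. Below $n=\sqrt N$, the round time grows in proportion to $n$, which cancels the gain from needing fewer rounds. This is consistent with [1], whose theorems count rounds.

For arbitrary speeds, a round of synchronous FedAvg takes
$$\mathbb E\max_{i\in I_t}c_i\le(1+\sqrt{N/n})\,\Gamma_1.$$
Indeed, clients beyond the first $\kappa$ have $c_i\le\Gamma_1$, and the maximum over the others is at most the square root of their sum of squares. One slot therefore shortens rounds by at most a factor $O(\sqrt{N/n})$.

The other implementation in [1] trains continuously and overwrites the buffer. It obeys nearly the same lower bound.

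**Proposition 1.** *Let $b=1$ and use uniform sampling. Allow each client to run jobs, one at a time, at arbitrary times chosen without knowledge of future selections. Let each result overwrite the buffer. Then*
$$R\ge\frac1{400}\max_{m\le N}\ c_m\min\Big\{1,\frac{n\sqrt m}{N}\Big\}.$$

The right side is $\Omega(\Gamma_1)$ when $c_1/c_N$ is bounded, and is always $\Omega(\Gamma_1/\sqrt{\log 2N})$.

### 3.2 Optimal Speedup of Unbiased Sampling

For $r\ge2$ and $\alpha=r/(r+1)$, define
$$\Phi_r=\frac1{N^2}\Big(\sum_{i=1}^N\frac{c_i^{\alpha}}{\min\{i,n\}^{1-\alpha}}\Big)^{1/\alpha}.$$
Let $Q^*$ and $Q^*_{\rm static}$ be the infima of $Q$ over unbiased samplers and over static unbiased samplers.

**Theorem 2.** *There is an absolute constant $\delta_0>0$ such that, for all $N,n,b$ and all job times,*
$$\delta_0\,\Phi_{2^{b+1}-1}\le Q^*\le216\,\Phi_{2^{b+1}-1},$$
$$\delta_0\max\Big\{\frac{\Phi_{b+1}}{b+1},\ \Phi_{2b+1}\Big\}\le Q^*_{\rm static}\le216\,\Phi_{b+1}.$$
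*The upper bounds are achieved by Algorithm 1 and its static version.*

If all job times equal $c$, then $\Phi_r$ is within a factor of two of $(c/N)(N/n)^{1/r}$. This gives the last two rows of Table 1. It also shows that, as $N/n\to\infty$, the depth needed for speedup $\Omega(N)$ is
$$\log_2\log(N/n)+O(1)\ \text{ in general},\qquad\Theta(\log(N/n))\ \text{ for static samplers}.$$

For arbitrary speeds, Hölder's inequality gives $\Phi_r\le N^{1/r}\bar c/N$. Hence $b=\lceil\log_2\log_2N\rceil$ gives $Q^*=O(\bar c/N)$ for every $n$ and every $N\ge4$.

The lower bound uses only one property of the clock, Fact 1 below. It therefore remains valid if communication takes time, or if a slot starts to refill as soon as its update is uploaded.

### 3.3 Wall-Clock Convergence

**Assumption 1** (smoothness). Each $F_i$ is $L$-smooth, and $F_0:=F(w^0)-\inf F$ lies in $(0,\infty)$.

**Assumption 2** (stochastic gradients). A job of client $i$ started at $w$ uses fresh independent samples. It returns a vector with mean $\nabla F_i(w)$ and variance at most $\sigma^2$.

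**Theorem 3.** *Under Assumptions 1 and 2, for every $\varepsilon>0$ there are $\gamma$ and $T$ such that Algorithm 1 satisfies $\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2\le\varepsilon$ and*
$$\mathbb ES_T\le C\,\Phi_{2^{b+1}-1}\frac{LF_0\sigma^2}{\varepsilon^2}+C'\Big(1+\frac{LF_0}{\varepsilon}\Big).$$
*Here $C$ is absolute, and $C'$ depends only on the system and the setup of the sampler.*

Thus $\lceil\log_2\log_2N\rceil$ slots let an unbiased sampling server reach the optimal leading term of [2], even with at most one upload per round. We make no optimality claim for $C'$, which can be large.

## 4 Conclusion

We determined the wall-clock cost of unbiased sampling from finite send buffers. With equal speeds, each extra slot roughly takes the square root of the remaining loss in speedup, provided the sampler adapts to its own past.

The analysis assumes deterministic job times, and its constants are not optimized. The lower bound concerns the cost $Q$ of conditionally unbiased samplers, and does not constrain arrival-driven methods such as [2]–[4]. Theorems 1 and 2 apply to any local training procedure, while Theorem 3 covers gradient or minibatch jobs.

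## Appendix A: Proofs of Theorems

We start with four facts. Powers of two may have negative exponents.

**Fact 1.** *If client $i$ is selected in at least $k>b$ of the rounds $u,\dots,u'-1$, then $S_{u'}-S_u\ge(k-b)c_i$.*

*Proof.* When round $u$ starts, the client has at most $b$ updates finished or in progress. The other $k-b$ require complete jobs. ∎

**Fact 2.** *An unbiased sampler with $V<\infty$ satisfies*
$$\mathbb E[(a_i^t)^2\mid\mathcal F_t]\ge\frac1{N^2p_i^t},\qquad V\ge\frac1n,\qquad N^2VR\ge\sum_ic_i .$$

*Proof.* The first bound is Cauchy–Schwarz. The second follows from it and $\sum_ip_i^t\le n$. By Fact 1, $\sum_{t<T}\mathbb Ep_i^t\le b+\mathbb ES_T/c_i$. Jensen's inequality then gives $N^2V_T\ge\sum_i(b/T+R_T/c_i)^{-1}$. Let $T\to\infty$. ∎

The next fact is the classical one-sided maximal inequality.

**Fact 3.** *Fix $\lambda>0$ and an integer $H$. Let $E_u$ be the event that $S_{u+\ell}-S_u>\lambda\ell$ for some $1\le\ell\le H$. Then*
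$$\limsup_T\frac1T\sum_{u<T}\mathbb P(E_u)\le R/\lambda.$$

*Proof.* Take the first $u<T$ for which $E_u$ holds, choose a witnessing interval $[u,u+\ell)$, and repeat from $u+\ell$. These disjoint intervals cover all such $u$. Their total length is at most $S_{T+H}/\lambda$. ∎

**Fact 4.** *Let $\rho_j=\max\{1,N_j/n\}$ and*
$$\Psi_r=N^{-2}\Big(\sum_j(N_j2^j)^\alpha\rho_j^{1-\alpha}\Big)^{1/\alpha}.$$
*Then $\Phi_r/6\le\Psi_r\le6\Phi_r$.*

*Proof.* Put $e_i=\min\{i,n\}^{\alpha-1}$ and $\psi_j=N_j^\alpha\rho_j^{1-\alpha}=N_je_{N_j}$. The $e_i$ are nonincreasing, and $\psi_j\le\sum_{i\le N_j}e_i\le\psi_j/\alpha$. Therefore
$$\sum_ic_i^\alpha e_i\le\frac{2^\alpha}{\alpha}\sum_j2^{j\alpha}\psi_j,$$
$$\sum_j2^{j\alpha}\psi_j\le\sum_j2^{j\alpha}\sum_{i:\,c_i\ge2^j}e_i\le\frac{\sum_ic_i^\alpha e_i}{1-2^{-\alpha}}.$$
For $\alpha\in[2/3,1]$, both constants are at most $3$, and $3^{1/\alpha}<6$. ∎

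### A.1 Proof of Theorem 1

#### A.1.1 Technical Lemmas

Fix $h>0$ and integers $M_i\ge c_i/h$. Give client $i$ a counter, initially zero, which is updated after each round by
$$z_i\leftarrow\min\{(z_i-1)_++M_i\mathbf 1[i\in I_t],\ bM_i\}.$$
Its *level* in a round is the value of $\lceil z_i/M_i\rceil$ at the start of that round.

**Lemma 1.** *Let $d_t$ be the maximum of $h$ and the job times of the clients selected at level $b$ in round $t$. Then $S_T\le\sum_{t<T}d_t$.*

*Proof.* Keep the selections fixed and let round $t$ last exactly $d_t$. We check that every requested update is ready by the end of its round.

Let $o_i\in[0,b]$ be the work, measured in jobs, needed to fill buffer $i$. The buffer is nonempty exactly when $o_i\le b-1$. Suppose that $o_i\le z_i/M_i$ at the start of a round, as holds initially. During the round the work falls to
$$(o_i-d_t/c_i)_+\le(z_i-1)_+/M_i.$$
For a selected client the left side is at most $b-1$, either because its level is below $b$ or because $d_t\ge c_i$. The upload adds one job and leaves $o_i\le b$, so the invariant persists.

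The actual system ends each round as early as possible. Job completion times are nondecreasing functions of the ending times of earlier rounds. By induction, its rounds end no later than in this schedule. ∎

**Lemma 2.** *Suppose that client $i$ is selected with conditional probability $p(\ell)$ at level $\ell$, where $p$ is nonincreasing. Let $\Pi_\ell$ be the expected number of rounds $t<T$ in which its level is at least $\ell$. Then $\Pi_0=T$ and*
$$\Pi_{\ell+1}\le M_i\,p(\ell)\,\Pi_\ell\qquad(0\le\ell<b).$$

*Proof.* The quantity $(z_i-\ell M_i)_+$ starts at zero and stays nonnegative. The decrement lowers it by one in each round at level at least $\ell+1$. A selection raises it by at most $M_i$, and only at level at least $\ell$. Take expectations. ∎

#### A.1.2 Putting Ingredients Together

Each client is selected with probability $p=1-(1-1/N)^n\in[n/(2N),n/N]$.

*Upper bound.* Take $h=2\Gamma_b$ and $M_i=\lceil c_i/h\rceil$. If $i>\kappa$, then $c_i\le\Gamma_b$. If $c_i>h$, then $M_i\le2c_i/h$. Lemmas 1 and 2 give
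$$R\le h+\sum_{i:\,c_i>h}c_i\,p\,(2pc_i/h)^b\le h+(2/h)^b\Gamma_b^{b+1}=3\Gamma_b.$$

*Lower bound.* Fact 1 gives $R\ge pc_1$. Put $k=b+1$. Choose $\lambda\in(2R,4R]$ such that $k\lambda$ is a power of two, and let $M_j=2^j/(4k\lambda)$ for each class $\mathcal C_j$. Then $nM_j/N\le1$. By Fact 3 with $H\ge2k\max_jM_j$, some $u$ has $\mathbb P(E_u)\le1/2$.

For each class with $M_j\ge1$, split the rounds $[u+kM_j,u+2kM_j)$ into $k$ blocks of length $M_j$. Different classes use disjoint rounds. Let $Y$ count the clients that are selected in every block of their class. By Fact 1, $Y>0$ implies $E_u$.

In $s$ uniform draws, the events that two given clients appear are nonpositively correlated, since $(1-2/N)^s\le(1-1/N)^{2s}$. Blocks are independent. Thus $\operatorname{Var}Y\le\mathbb EY$, and
$$\mathbb P(Y>0)\ge\frac{\mathbb EY}{1+\mathbb EY}.\tag{1}$$
It follows that $\mathbb EY\le1$.

A client $i\in\mathcal C_j$ appears in a given block with probability at least $nM_j/(2N)\ge nc_i/(16k\lambda N)$. So $n/N$ times the $\ell_k$-norm of these clients' job times is at most $16k\lambda$. Every other client has $c_i<4k\lambda$. Hence
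$$\Gamma_b\le16k\lambda+(n/N)\kappa^{1/k}\,4k\lambda\le24k\lambda\le96kR.\qquad∎$$

### A.2 Proof of Proposition 1

Fix $m$, let $M=\lceil N/(n\sqrt m)\rceil$, and consider four consecutive blocks of $M$ rounds. Condition on the state at their start. For $i\le m$, let $f_i$ be the finishing time of the running job, or $\infty$ if there is none.

Let $A$ be the set of clients $i\le m$ selected in both of the first two blocks. Define $A'$ likewise for the last two. These sets are independent and identically distributed. A client appears in a block with probability at least $1/(2\sqrt m)$. So $\mathbb E|A|\ge1/4$, and the argument for (1) gives $\mathbb P(A\ne\emptyset)\ge1/5$. By symmetry, with probability at least $1/50$ both sets are nonempty and $\max_Af_i\ge\max_{A'}f_i$.

Suppose the four blocks take time less than $c_m$. Then no job started during them by a client $i\le m$ finishes during them. A client in $A$ uploads twice in the first half, so its $f_i$ is at most the time at which that half ends. A client in $A'$ must have $f_i$ after that time, since otherwise it would have at most one update for the second half. This excludes the event above.

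The expected duration of the four blocks is therefore at least $c_m/50$. Hence $R\ge c_m/(200M)$, which implies the claim. ∎

### A.3 Proof of Theorem 2

#### A.3.1 Technical Lemma

The lemma shows that small variance forces repeated selections. It covers two cases, for an integer $k\ge2$:

- *general sampler:* $\omega=1$ and $r=2^k-1$;
- *static sampler:* $\omega=k$ and $r=k$.

**Lemma 3.** *Let $J$ be a set of $m$ clients, $M$ a positive multiple of $2^k$, and $W$ a fixed window of $\omega M$ consecutive rounds. Suppose that $v\ge M$ bounds the average of $\mathbb E[1/p_i^t]$ over $J\times W$. Let $A$ be an event determined at the start of $W$, with $\mathbb P(A)\ge1/2$. Let $B$ be the event that some client of $J$ is selected in at least $k$ rounds of $W$. Then*
$$\mathbb P(A\cap B)\ge\frac1{136}\min\Big\{1,\ \max\{1,m/n\}\Big(\frac{M}{1024v}\Big)^r\Big\}.$$

*Proof.* Put $q=\min\{m,n\}$ and $x=M/(1024v)$. Let $Z=\sum_{J\times W}1/p_i^t$ and $\Omega_0=\{Z\le8\omega mMv\}$. By Markov's inequality, $\mathbb P(\Omega_0)\ge7/8$.

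Take consecutive blocks $W_1,\dots,W_k$ of $W$. Block $j$ has length $2^{-j}M$ in the general case and $M$ in the static case.

We define nested random sets $J_0\supseteq\dots\supseteq J_k$. Outside $A$, let $J_0=\emptyset$. On $A$, let $J_0=J$ in the general case. In the static case, keep only the clients with $p_i\ge1/(2v)$, of which there are at least $m/2$. A client of $J_{j-1}$ is *promoted* to $J_j$ when it is first selected in $W_j$. Thus $J_k\ne\emptyset$ implies $A\cap B$.

For $t\in W_j$, let $U_t$ be the clients of $J_{j-1}$ not yet promoted when round $t$ starts. Put
$$\Lambda_j=\sum_{t\in W_j}\sum_{i\in U_t}p_i^t,\qquad\text{so that}\qquad\mathbb E|J_j|=\mathbb E\Lambda_j.$$
With $O_j=\sum_{t\in W_j}|U_t|$, Cauchy–Schwarz gives
$$O_j^2\le\Lambda_jZ,\qquad(\mathbb EO_j)^2\le\mathbb E\Lambda_j\,\mathbb EZ.\tag{2}$$
In the static case we use instead $\Lambda_j\ge O_j/(2v)$.

Define target sizes by
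$$\text{general:}\quad\mu_0=m,\quad\mu_j=\frac{M\mu_{j-1}^2}{64\cdot4^jmv}=m4^jx^{2^j-1};$$
$$\text{static:}\quad\mu_0=\frac m2,\quad\mu_j=\frac{M\mu_{j-1}}{8v}.$$
In both cases $\mu_j\le\mu_{j-1}/8$ and $\mu_k\ge mx^r$. We use three claims.

(a) *On $\Omega_0$, if $|J_{j-1}|\ge\mu_{j-1}$ and $|J_j|<\mu_j$, then $\Lambda_j\ge2\mu_j$.* Indeed, $O_j\ge|W_j|\mu_{j-1}/2$. Substitute this in (2), or in its static replacement.

(b) *If $\mathbb E|J_{j-1}|\ge\mu_{j-1}/8$, then $\mathbb E|J_j|\ge\mu_j/8$.* Otherwise $\mathbb EO_j\ge|W_j|\mu_{j-1}/16$. The same inequalities then give $\mathbb E|J_j|=\mathbb E\Lambda_j\ge\mu_j/4$, a contradiction. This argument applies to any set $J_{j-1}\subseteq J_0$ determined at the start of $W_j$.

(c) *$\mathbb P(|J_j|<\mu_j,\ \Lambda_j\ge2\mu_j)\le e^{-\mu_j/(4q)}$.* At most $q$ clients are promoted per round, and $e^{-s}\le1-(1-e^{-1})s$ on $[0,1]$. Conditioning round by round gives
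$$\mathbb E\exp\big(((1-e^{-1})\Lambda_j-|J_j|)/q\big)\le1.$$
Apply Markov's inequality, using $2(1-e^{-1})-1>1/4$.

Let $\ell$ be the number of indices $j\in\{1,\dots,k\}$ with $\mu_j\ge16q$. The bounds in (c) for $j\le\ell$ sum to at most $\sum_{s\ge0}e^{-4\cdot8^s}<1/8$. By (a),
$$\mathbb P\big(\Omega_0\cap\{|J_\ell|\ge\mu_\ell\}\big)\ge\tfrac12-\tfrac18-\tfrac18=\tfrac14.\tag{3}$$
If $\ell=k$, the proof is complete.

Otherwise, modify block $\ell+1$. After the first round in which the number promoted reaches $\mu_{\ell+1}$, stop promoting and set $U_t=\emptyset$. Then $|J_{\ell+1}|\le17q$, and still $\mathbb E|J_{\ell+1}|=\mathbb E\Lambda_{\ell+1}$. On the event in (3), either the target is reached, or no stopping occurs and (a) applies. In both cases $|J_{\ell+1}|+\Lambda_{\ell+1}\ge\mu_{\ell+1}$. Hence $\mathbb E|J_{\ell+1}|\ge\mu_{\ell+1}/8$.

Run the remaining blocks from this set without stopping. Claim (b) gives $\mathbb E|J_k|\ge\mu_k/8$. Since $|J_k|\le17q$,
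$$\mathbb P(J_k\ne\emptyset)\ge\frac{mx^r}{136q}.\qquad∎$$

#### A.3.2 Putting Ingredients Together

*Lower bounds.* Assume $V<\infty$, so that $R>0$ by Fact 2. Take $k=b+1$ in the general case and any $k>b$ in the static case. Let $\beta=(k-b)/\omega\le1$. Choose $\lambda\in[1000R,2000R)$ such that $\lambda/\beta$ is a power of two, and put
$$M_j=\frac{\beta2^j}{4\lambda}.$$
Call $\mathcal C_j$ *slow* if $M_j\ge2^k$, and *fast* otherwise.

**Step 1: choose a starting round.** Given $u$, assign each slow class the window $[u+\omega M_j,u+2\omega M_j)$. These windows are disjoint and ordered by $j$. Let $\bar v_j$ be the average of $\mathbb E[1/p_i^t]$ over the class and its window. Use Fact 3 with $H\ge2\omega\max_jM_j$. By Facts 2 and 3, the long-run average over $u$ of
$$1000\,\mathbb P(E_u)+\frac1{N^2V}\sum_{j\text{ slow}}N_j\bar v_j$$
has upper limit at most $2$. Fix $u$ for which this expression is at most $3$.

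Set $v_j=\max\{M_j,\bar v_j\}$ for slow classes and $v_j=\max\{M_j,N/n\}$ for fast classes. Put $x_j=M_j/v_j\le1$. By Fact 2,
$$\sum_jN_jv_j\le\frac{\sum_ic_i}{4000R}+3N^2V+\frac{N^2}{n}\le5N^2V.\tag{4}$$

**Step 2: sum over the slow classes.** Let $B_j$ be the event that a client of the slow class $\mathcal C_j$ is selected at least $k$ times in its window. By Fact 1, it implies
$$S_{u+2\omega M_j}-S_u\ge(k-b)2^j=4\lambda\omega M_j.$$
So $B_j\subseteq E_u$.

Let $A_j$ be the event that no earlier $B_{j'}$ occurs. It is determined at the start of window $j$ and has probability at least $1-0.003$. The events $A_j\cap B_j$ are disjoint, so Lemma 3 gives
$$\sum_{j\text{ slow}}\min\{1,\rho_j(x_j/1024)^r\}\le136\cdot0.003<1.$$
No minimum can equal one. Thus $\sum_{j\text{ slow}}\rho_jx_j^r\le1024^r$.

**Step 3: add the fast classes.** A fast class has $\rho_jx_j^r\le(N/n)x_j\le M_j$. These $M_j$ are distinct powers of two below $2^k$, so their sum is less than $2^k\le2^r$. Altogether,
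$$\sum_j\rho_jx_j^r\le1026^r.\tag{5}$$

**Step 4: combine the bounds.** Since $r(1-\alpha)=\alpha$, Hölder's inequality, (4) and (5) give
$$\sum_j(N_jM_j)^\alpha\rho_j^{1-\alpha}=\sum_j(N_jv_j)^\alpha(\rho_jx_j^r)^{1-\alpha}\le(5130\,N^2V)^\alpha .$$
Hence $\beta\Psi_r/(4\lambda)\le5130V$. Using $\lambda<2000R$ and Fact 4,
$$Q\ge\frac{\beta\,\Phi_r}{2.5\cdot10^8}.$$
In the general case $\beta=1$. In the static case, $k=b+1$ gives $\beta=1/(b+1)$, and $k=2b+1$ gives $\beta\ge1/2$. All three lower bounds follow with $\delta_0=10^{-9}$.

*Upper bounds.* The members of a cohort share one counter, and $M_G\ge c_i/h$ for each of them. So Lemmas 1 and 2 apply. Fix a cohort and omit its subscript. In Algorithm 1, Lemma 2 and induction give
$$\Pi_\ell\le T\,2^{-\ell}y^{2^\ell-1}.$$
Therefore
$$\sum_{t<T}\mathbb E\frac1{p^t}\le\sum_{\ell=0}^b\Pi_\ell\frac{2M}{y^{2^\ell}}\le\frac{4MT}{y},$$
and the expected number of selections at level $b$ is at most $Ty^r/(2M)$. Both conclusions also hold for the static version, where $\Pi_b\le T(y/2)^b$.

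Since $\hat c_G=hM_G$ and $\sum_Gy_G^r=1$, we obtain for every $T$
$$R_T\le h+\sum_G\frac{\hat c_Gy_G^r}{2M_G}=\frac{3h}{2}=:\bar R,$$
$$V_T\le\frac4{N^2h}\sum_G\frac{s_G}{y_G}=\frac4{N^2h}\Big(\sum_Gs_G^\alpha\Big)^{1/\alpha}=:\bar V.$$
Class $j$ has at most $2\rho_j$ cohorts, each with at most $N_j/\rho_j$ members. Hence
$$\Big(\sum_Gs_G^\alpha\Big)^{1/\alpha}\le2^{1+1/\alpha}N^2\Psi_r\le6N^2\Psi_r,$$
and
$$\bar V\bar R\le36\Psi_r\le216\Phi_r.\tag{6}$$
This proves Theorem 2. ∎

### A.4 Proof of Theorem 3

The selections in Algorithm 1 are independent of the data samples, and they determine all job timings. Let $\mathcal F_t$ be generated by the earlier selections and the samples of the jobs already uploaded, including the initial extra jobs.

At the start of round $t$, let $w^{\tau_i(t)}$ be the model used for client $i$'s next upload. Let $w^{\tau_i'(t)}$ be the model used for $m_i$. Both indices are $\mathcal F_t$-measurable, and $\tau_i'(t)\le\tau_i(t)\le t$. The samples of the next upload are independent of $\mathcal F_t$ and $I_t$. Hence
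$$\bar g^t:=\mathbb E[g^t\mid\mathcal F_t]=\frac1N\sum_i\nabla F_i(w^{\tau_i(t)}).$$

Let $p_*>0$ be the smallest selection probability that the algorithm can use. Define
$$D_0=2\sum_{\ell\ge1}\ell^2\,\mathbb P\big(\mathrm{Bin}(\ell-1,p_*)\le b\big)<\infty,\qquad D=\max\{D_0,6/p_*\}.$$
Assume $\gamma\le1/(DL)$. Put $X=\sum_{t<T}\mathbb E\|g^t\|^2$ and $Y=\sum_{t<T}\mathbb E\|\bar g^t\|^2$. Both are finite, by induction on $t$.

*Staleness.* If $\tau_i'(t)\le s<t$, then client $i$ was selected at most $b$ times in rounds $s+1,\dots,t-1$. Given $\mathcal F_{s+1}$, this has probability at most $\mathbb P(\mathrm{Bin}(t-s-1,p_*)\le b)$. Also, by Cauchy–Schwarz,
$$\Big(\sum_{s=\tau_i'(t)}^{t-1}\|g^s\|\Big)^2\le2\sum_{s<t}(t-s)^2\,\mathbf 1[\tau_i'(t)\le s]\,\|g^s\|^2.$$
Since $g^s$ is $\mathcal F_{s+1}$-measurable, summing over $t$ gives
$$\sum_{t<T}\mathbb E\|w^t-w^{\tau_i(t)}\|^2\le\gamma^2D_0X,\qquad\sum_{t<T}\mathbb E\|w^{\tau_i(t)}-w^{\tau_i'(t)}\|^2\le\gamma^2D_0X.\tag{7}$$

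*Variance.* Let $\zeta_i$ and $\zeta_i'$ be the gradient errors of the next upload and of $m_i$. Then
$$g^t-\bar g^t=\sum_ia_i^t\zeta_i-\sum_i\big(a_i^t-\tfrac1N\big)\zeta_i'+\sum_i\big(a_i^t-\tfrac1N\big)\big(\nabla F_i(w^{\tau_i(t)})-\nabla F_i(w^{\tau_i'(t)})\big).$$
Given the whole selection sequence, the job errors are martingale differences in order of starting time. So each of the first two sums has second moment at most $\sigma^2\sum_i\mathbb E(a_i^t)^2$. For the third sum, use Cauchy–Schwarz, smoothness, (7), and
$$\mathbb E\Big[\sum_i\big(a_i^t-\tfrac1N\big)^2\,\Big|\,\mathcal F_t\Big]\le\frac1{Np_*}.$$
This gives
$$X\le Y+6\sigma^2T\bar V+3L^2\gamma^2D_0X/p_*.$$
The last term is at most $X/2$, so $X\le2Y+12\sigma^2T\bar V$.

*Descent.* Apply the descent lemma and the identity $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$. With (7), we get
$$\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2\le\frac{2F_0}{\gamma}-Y+(L\gamma+L^2\gamma^2D_0)X\le\frac{2F_0}{\gamma}+24L\gamma\sigma^2T\bar V.$$
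The last step uses $L\gamma D_0\le1$ and $L\gamma\le1/4$.

Finally, choose
$$\gamma=\min\Big\{\frac1{DL},\frac{\varepsilon}{48L\sigma^2\bar V}\Big\},\qquad T=\Big\lceil\frac{4F_0}{\gamma\varepsilon}\Big\rceil.$$
The average squared gradient norm is then at most $\varepsilon$, and
$$\mathbb ES_T\le\bar RT\le192\,\bar V\bar R\,\frac{LF_0\sigma^2}{\varepsilon^2}+\bar R\Big(1+\frac{4DLF_0}{\varepsilon}\Big).$$
Inequality (6) completes the proof. ∎
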